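\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AN}{\mathrm{AN}}
\newcommand{\Haj}{\mathrm{H}}
\newcommand{\Pd}{\mathcal{P}_\delta}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The oracle cost of adaptive normalization in policy learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptively normalized IPW estimator of Khan and Ugander is asymptotically never worse than the Horvitz--Thompson or H\'ajek estimator, but its policy learning objective is not a weighted classification problem. We show that the statistical gain forces a computational loss. We consider every estimator that depends only on the sample size $n$ and on the responses and probabilities of the observed units. Responses lie in $[-1,1]$, probabilities lie in $[\delta,1-\delta]$, and estimators are compared through continuous, uniform bounds on asymptotic mean squared error. Call an estimator tractable if its policy objective can always be maximized to within $o(n^{-1/2})$ by a number of calls to a weighted classification oracle that is subexponential in the VC dimension. We prove that a tractable estimator that is nowhere worse than H\'ajek is nowhere better. As $\delta\to0$, the smallest factor that a tractable estimator can lose to adaptive normalization is $(1+o(1))/\delta$. If an additive error $\epsilon/n$ is also allowed, for fixed $\epsilon\in(0,1]$, the smallest factor is $(2+o(1))\log(1/\delta)$. For the adaptively normalized objective itself, we give an example in which the exponential lower bound persists for i.i.d.\ data, a policy class independent of the data, and a tolerance of the same order as the regret bound.
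\end{abstract}

\section{Introduction}

Suppose that each of the responses $Y_1,\ldots,Y_n$ is observed with a known probability $p_k$, and let $I_k$ indicate whether $Y_k$ is observed. Put $\hat S=\sum_k Y_kI_k/p_k$ and $\hat n=\sum_k I_k/p_k$. The two classical inverse probability weighted (IPW) estimators of the mean response are the Horvitz--Thompson estimator $\hat S/n$ and the H\'ajek estimator $\hat\mu_{\Haj}=\hat S/\hat n$. By learning the best affine combination of the two denominators, Khan and Ugander \cite{ku} arrive at
\begin{equation}\label{eq:an}
\hat\mu_{\AN}=\frac{\hat S}{n}+\hat\beta\Big(1-\frac{\hat n}{n}\Big),
\qquad
\hat\beta=\frac{\sum_k Y_kI_k(1-p_k)/p_k^2}{\sum_k I_k(1-p_k)/p_k^2},
\end{equation}
whose asymptotic variance is at most that of either classical estimator.

Any mean estimator gives an objective for policy learning: we score a policy by applying the estimator to the units whose logged treatment agrees with that policy. The Horvitz--Thompson objective is maximized by solving one weighted classification problem, and the H\'ajek objective by solving a short sequence of them. Khan and Ugander prove a regret bound for the objective built from \eqref{eq:an}, and note as a drawback that it has no weighted classification interpretation \cite[Section 4.3]{ku}. One would like to improve their result by removing this drawback, either with a less direct reduction or with another estimator of the same accuracy.

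In this work we show that neither is possible, and we determine how close one can come. Our results cover all estimators that use only $n$ and the observed pairs $(Y_k,p_k)$, when $|Y_k|\le1$ and $\delta\le p_k\le1-\delta$. We call such an estimator \emph{tractable} if, for every data set and policy class, its objective can be maximized to within $o(n^{-1/2})$ with a number of weighted classification calls that is subexponential in the VC dimension. Section~\ref{sec:setup} gives the exact definition, along with the uniform notion of asymptotic risk that we use.

Theorem~\ref{thm:hajek} says that a tractable estimator whose asymptotic risk vanishes for constant responses cannot beat H\'ajek at any distribution. Theorem~\ref{thm:price} gives the best factor $R$ for which a tractable estimator can satisfy
\[
n\cdot\mathrm{MSE}\le R\,\sigma^2_{\AN}+\epsilon+o(1),
\]
where $\sigma^2_{\AN}$ is the asymptotic variance of \eqref{eq:an}. As $\delta\to0$, this factor is asymptotic to $1/\delta$ when $\epsilon=0$, and to $2\log(1/\delta)$ for each fixed $\epsilon\in(0,1]$. Neither lower bound assumes that the estimator is smooth, unbiased or asymptotically normal. Theorem~\ref{thm:iid} shows that, for \eqref{eq:an} itself, the difficulty also arises on i.i.d.\ data.

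\paragraph{Why accuracy obstructs optimization.}
For a toy example, take $n=100$ and allow $p=1$ so that the numbers are round. One policy matches 10 units with $(Y,p)=(1,0.1)$ and 40 units with $(Y,p)=(-1,1)$. A second matches 2 units with $(Y,p)=(-1,0.1)$ and 40 units with $(Y,p)=(1,1)$. A third matches half of each of these four groups. The H\'ajek scores are $3/7$, $1/3$ and $2/5$, so the third policy lies between the other two. The adaptively normalized scores are $1/5$, $-1/5$ and $2/5$, so the third policy beats both.

A weighted classification oracle maximizes linear functions, and has trouble finding a policy that looks like an average of others. Once the first two policies come in many variants, the third can be hidden from it almost completely. The objective of a tractable estimator must therefore be nearly quasiconvex. This is a statistical constraint, because it ties the behavior of the estimator at a mixture of two distributions to its behavior at the components. The components may call for very different normalizations, and our lower bounds come from this conflict.

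\subsection{Related work}

Using the weights as a control variate, as \eqref{eq:an} does, has a long history in importance sampling \cite{hesterberg}. In off-policy evaluation the idea has been developed by Vlassis et al.\ \cite{vlassis} and Gupta et al.\ \cite{gupta}. Jeunen and Gupta \cite{jeunen} prove that the optimal baseline asymptotically dominates self-normalization in mean squared error, and recommend it as a replacement. Theorem~\ref{thm:hajek} identifies a cost of every uniform improvement of this kind that uses only the observed pairs.

Joachims et al.\ \cite{banditnet} reduce the self-normalized objective to a search over fixed baselines. Wang et al.\ \cite{wang} give an oracle-efficient form of pessimistic policy learning. The estimator in our upper bound combines known ingredients: variance penalization \cite{maurer,crm}, the linearization of that penalty in \cite{crm}, and a baseline. It is similar in spirit to the empirical likelihood lower bounds of \cite{el}. Our contribution there is the matching lower bound.

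The closest lower bounds are due to Lee, Onn and Weismantel \cite{low1,low2}, who show that certain specially constructed nonlinear objectives need exponentially many calls to a linear optimization oracle; see also \cite{bz}. We borrow their strategy of planting a solution that few queries can reveal. We need it in a form that applies to an arbitrary violation of quasiconvexity and to classes of small VC dimension. The statistical part of our argument passes to a Gaussian limit experiment, as in \cite{vdv}, and the logarithm in Theorem~\ref{thm:price} resembles the cost of adaptation in constrained risk inequalities \cite{brownlow}. We know of no earlier lower bound on the risk of an IPW estimator that is derived from the ability to optimize it.

\section{Problem formulation and notation}\label{sec:setup}

\paragraph{Estimators and risk bounds.}
Fix $\delta\in(0,1/2)$. Let $\Pd$ be the set of distributions on $[-1,1]\times[\delta,1-\delta]$, with the weak topology. The pairs $(Y_k,p_k)$ are i.i.d.\ from some $D\in\Pd$, and given these pairs the $I_k\sim\mathrm{Ber}(p_k)$ are independent. The target is $\mu=\E[Y]$. Throughout, an \emph{estimator} is a sequence $F=(F_n)$ of measurable real functions of the multiset $\{(Y_k,p_k):I_k=1\}$. On an empty sample we set $\hat\mu_{\Haj}=\hat\beta=-1$.

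With $W_k=I_k/p_k$, define
\[
\hat\mu(\beta)=\beta+\frac1n\sum_{k=1}^nW_k(Y_k-\beta),\qquad
\sigma^2_\beta(D)=n\var\hat\mu(\beta)=\var(Y)+\E\Big[\frac{1-p}{p}(Y-\beta)^2\Big].
\]
The Horvitz--Thompson, H\'ajek and adaptively normalized estimators have asymptotic variances
\[
\sigma_0^2,\qquad \sigma^2_{\Haj}=\sigma^2_\mu=\E\big[(Y-\mu)^2/p\big],\qquad \sigma^2_{\AN}=\min_\beta\sigma^2_\beta,
\]
and the minimum is attained at some $\beta^*\in[-1,1]$. The formulas in the 2021 version of \cite{ku} omit the term $\var(Y)$, which amounts to taking $n^{-1}\sum_kY_k$ as the target.

A \emph{risk bound} for $F$ is a continuous function $\rho:\Pd\to[0,\infty)$ such that
\[
\limsup_{n\to\infty}\ \sup_{D\in\Pd}\big\{n\,\E_D(F_n-\mu)^2-\rho(D)\big\}\le0.
\]
Continuity and uniformity serve to exclude superefficiency at isolated distributions. The three variances above are risk bounds for the corresponding estimators, as we check in Appendix~\ref{app:upper}.

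\paragraph{Policy objectives.}
A logged data set consists of $n$ rows $(X_k,A_k,Y_k,e_k)$. Here $X_k\in\mathcal X$ is a covariate, $A_k\in\{0,1\}$ is the treatment received, $Y_k\in[-1,1]$ is the response, and $e_k\in[\delta,1-\delta]$ is the probability of the treatment received. For a policy $\pi:\mathcal X\to\{0,1\}$, put
\[
\hat V_F(\pi)=F_n\big(\{(Y_k,e_k):\pi(X_k)=A_k\}\big).
\]
For the Horvitz--Thompson estimator this is the objective $\hat V_{\mathrm{IPW}}$ of \cite{kt}. For \eqref{eq:an} it is the objective $\hat V_{\AN}$ of \cite{ku}.

\paragraph{Tractability.}
A \emph{weighted classification oracle} for a class $\Pi$ receives finitely many pairs $(x_i,c_i)\in\mathcal X\times\R$ and returns a maximizer of $\sum_ic_i\pi(x_i)$ over $\Pi$, breaking ties arbitrarily. An algorithm sees the data and accesses $\Pi$ only through the oracle. It may be randomized, and all of its other computation is free.

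The estimator $F$ is \emph{tractable} if there are sequences
\[
v_n\to\infty\ \text{ with }v_n\le n,\qquad Q_n=e^{o(v_n)},\qquad \eta_n=o(n^{-1/2}),
\]
and an algorithm with the following property. For all large $n$, every data set, every class $\Pi$ of VC dimension at most $v_n$ and every oracle for $\Pi$, the algorithm makes at most $Q_n$ calls and, with probability at least $2/3$, outputs $\hat\pi\in\Pi$ with
\[
\hat V_F(\hat\pi)\ge\max_{\pi\in\Pi}\hat V_F(\pi)-\eta_n.
\]
For example, it suffices to use polynomially many calls on classes of VC dimension $\log^2n$. We take $\eta_n=o(n^{-1/2})$ because the estimators being compared differ at order $n^{-1/2}$.

\section{Limits of tractable normalization}\label{sec:main}

We first state two structural lemmas, whose proofs are in Appendix~\ref{app:proofs}, and then deduce both lower bounds from them.

\subsection{The shape of a tractable estimator}

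Fix distinct \emph{types} $(y_1,p_1),\ldots,(y_J,p_J)$ in $[-1,1]\times[\delta,1-\delta]$, and write $y=(y_1,\ldots,y_J)$. We identify distributions on these types with probability vectors. A sample with $a_j$ observed units of type $j$ is encoded by the vector $x$ with $x_j=a_j/(np_j)$. Let $\Lambda_n$ be the set of these vectors, and let $f_n(x)$ be the value of $F_n$ on the sample encoded by $x$.

\begin{lemma}\label{lem:qc}
Let $F$ be tractable, and let $u_1,\ldots,u_J>0$ satisfy $\sum_jp_ju_j<1$. There is a sequence $\kappa_n\to0$ such that the following holds for all large $n$, with $\mathcal B_n=\prod_j[2\kappa_nu_j,(1-2\kappa_n)u_j]$. If $x,x^1,\ldots,x^r\in\Lambda_n\cap\mathcal B_n$ and $x\in\conv\{x^1,\ldots,x^r\}$, then
\[
f_n(x)\le\max_if_n(x^i)+\eta_n.
\]
\end{lemma}

Thus the sublevel sets of a tractable estimator are essentially convex. The next lemma describes them at scale $n^{-1/2}$ around a mixture. For a probability vector $\xi$, the encoded sample has covariance $\Sigma_\xi/n$, where
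\begin{equation}\label{eq:Sigma}
\Sigma_\xi=\operatorname{diag}(\xi_j/p_j)-\xi\xi^\top\succeq\operatorname{diag}\big(\xi_j(1-p_j)/p_j\big).
\end{equation}
We write $\|a\|_\xi^2=a^\top\Sigma_\xi a$, so that $\|y-\beta\one\|_\xi=\sigma_\beta(\xi)$. Let $\bar\Phi$ be the standard normal upper tail.

\begin{lemma}\label{lem:limit}
Let $F$ be tractable with risk bound $\rho$, and suppose that $y$ is not constant. Let $\xi^1,\xi^2$ be probability vectors with the same mean response $\mu$ and with $\E_{\xi^1}[p]+\E_{\xi^2}[p]<1$. Let $\theta=\omega_1\xi^1+\omega_2\xi^2$, where $\omega_1,\omega_2>0$ sum to one, and suppose that every $\theta_j>0$. Then there are nonempty closed convex sets $K_s\subseteq\R^J$, increasing in $s\in\mathbb Q$, with the following properties.
\begin{enumerate}[(i)]
\item Let $U(z)=\inf\{s:z\in K_s\}$ and $Z\sim N(0,\Sigma_\theta)$. For every $h\perp\one$,
\[
\E\big(U(h+Z)-y^\top h\big)^2\le\rho(\theta).
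\]
\item The support function $S_s(a)=\sup_{z\in K_s}a^\top z$ is infinite unless $a=\lambda y-\nu\one$ for some $\lambda\ge0$ and $\nu\in\R$.
\item If $a=\lambda y-\nu\one$, $d>0$, and $\bar\Phi(t_i)>\rho(\xi^i)/d^2$ for $i=1,2$, then
\[
S_s(a)\ge\lambda(s-d)+\omega_1t_1\|a\|_{\xi^1}+\omega_2t_2\|a\|_{\xi^2}.
\]
\end{enumerate}
\end{lemma}

Here $U$ is the local limit of the estimator at $\theta$. By (iii), greater accuracy at a component enlarges the sublevel sets at the mixture, and so pushes the estimate there down.

\subsection{The H\'ajek estimator cannot be improved}

\begin{theorem}\label{thm:hajek}
Let $F$ be a tractable estimator, and let $\rho$ be a risk bound for $F$ that vanishes at every point mass. Then $\rho(D)\ge\sigma^2_{\Haj}(D)$ for every $D\in\Pd$.
\end{theorem}

\begin{proof}
Both sides are continuous in $D$. We may therefore assume that $D$ is finitely supported, that $Y$ is not constant under $D$, and that $\E_D[p]<1-\delta$. Apply Lemma~\ref{lem:limit} with $\xi^2=D$ and with $\xi^1$ the point mass at $(\mu,\delta)$.

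Take $t_2=0$ and $d^2>2\rho(D)$. Since $\rho(\xi^1)=0$, part (iii) holds for every $t_1$. We have
\[
\|\lambda y-\nu\one\|_{\xi^1}^2=(\lambda\mu-\nu)^2(1-\delta)/\delta,
\]
so parts (ii) and (iii) show that $S_s(a)=\infty$ unless $a$ is a nonnegative multiple of $y-\mu\one$. Hence each $K_s$ is either $\R^J$ or a halfspace with that normal, and $U(z)$ depends on $z$ only through $(y-\mu\one)^\top z$.

For $h\perp\one$, the variable $(y-\mu\one)^\top(h+Z)$ has law $N(y^\top h,\sigma^2_{\Haj}(\theta))$, and $y^\top h$ ranges over $\R$. By part (i), $U$ estimates the mean of this normal variable with maximum risk at most $\rho(\theta)$. The minimax risk for a normal mean equals the variance, so $\rho(\theta)\ge\sigma^2_{\Haj}(\theta)$. Now let $\omega_1\to0$.
\end{proof}

The H\'ajek estimator is tractable (Appendix~\ref{app:upper}), so the bound is attained. Since $\sigma^2_{\Haj}$ vanishes at point masses, any estimator with a risk bound $\rho\le\sigma^2_{\Haj}$ other than $\sigma^2_{\Haj}$ itself is intractable. This applies to $\hat\mu_{\AN}$. It also applies to any estimator that only matches the better of the two classical estimators, that is, has risk bound $\min\{\sigma_0^2,\sigma^2_{\Haj}\}$.

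\subsection{The best attainable factor}

A tractable estimator can escape Theorem~\ref{thm:hajek} by accepting a small error for constant responses. To measure what this buys, let $R^*(\delta,\epsilon)$ be the infimum of those $R\ge0$ for which $R\sigma^2_{\AN}+\epsilon$ is a risk bound of some tractable estimator.

\begin{theorem}\label{thm:price}
Let $0\le\epsilon\le1$ and $L=\log\frac1{\epsilon\delta}$, with $L=\infty$ if $\epsilon=0$. Then
\[
R^*(\delta,\epsilon)\le\min\{1/\delta,\ 2L+6\}.
\]
As $\delta\to0$, with $\epsilon$ allowed to depend on $\delta$:
\begin{enumerate}[(i)]
\item if $\epsilon=0$, then $R^*=(1+o(1))/\delta$;
\item if $\delta L\to0$, then $R^*=(2+o(1))L$;
\item in every case, $R^*=\Theta(\min\{1/\delta,L\})$.
\end{enumerate}
\end{theorem}

The bound $1/\delta$ is attained by H\'ajek. The bound $2L+6$ is attained by the largest of the lower confidence bounds $\hat\mu(\beta)-t\hat\sigma_\beta/\sqrt n$ over $\beta\in[-1,1]$, where $\hat\sigma_\beta$ estimates $\sigma_\beta$ and $t^2\approx2L$. Appendix~\ref{app:upper} proves both claims. Here we prove the lower bounds.

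\begin{proof}
(i) Put mass $\sqrt\delta$ at $(1,\delta)$ and the remaining mass at $(0,1-\delta)$. Then $\sigma^2_{\Haj}\ge(1-\sqrt\delta)^2/\sqrt\delta$, while $\sigma^2_{\AN}\le\sigma_1^2\le\sqrt\delta+2\delta$. By Theorem~\ref{thm:hajek}, $R^*\ge\sigma^2_{\Haj}/\sigma^2_{\AN}\ge(1-o(1))/\delta$.

(ii) Consider a sequence of pairs $(\delta,\epsilon)$ with $\delta\to0$ and $\delta L\to0$, and note that $L\to\infty$. Suppose that for each pair some tractable estimator has risk bound $\rho=R\sigma^2_{\AN}+\epsilon$ with $R\le2L$. We show that $\liminf R/L\ge2$.

Fix $\alpha\in(0,1/2)$ and put $q=\delta L$, which eventually lies in $[\delta,1/2]$. Use the types $(1,\delta)$, $(-1,1/2)$ and $(0,q)$, with
\[
\xi^1=(\tfrac12,\tfrac12,0),\qquad\xi^2=(0,0,1),\qquad\theta=\alpha\xi^1+(1-\alpha)\xi^2.
\]
The hypotheses of Lemma~\ref{lem:limit} hold with $\mu=0$. Direct calculation gives
\[
\sigma_1^2(\xi^1)=3,\qquad\sigma^2_{\AN}(\xi^2)=0,\qquad\sigma_1^2(\theta)\le3+1/q.
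\]
Take $d=\alpha/\sqrt\delta$. Then $\rho(\xi^1)/d^2\le(6L+1)\delta/\alpha^2\to0$ and $\rho(\xi^2)/d^2=e^{-L}/\alpha^2$. In Lemma~\ref{lem:limit}(iii) we may therefore choose $t_1\to\infty$ and $t_2=(1-o(1))\sqrt{2L}$. Put
\[
\tau=(1-\alpha)t_2\sqrt{(1-q)/q}=(1-\alpha+o(1))\sqrt{2/\delta}.
\]

Let $a=\lambda y-\nu\one$ with $\lambda\ge0$. By \eqref{eq:Sigma}, $\|a\|_{\xi^1}\ge|\lambda-\nu|/(2\sqrt\delta)$. Also $\|a\|_{\xi^2}=|\nu|\sqrt{(1-q)/q}$ and $|\nu|\ge\lambda-|\lambda-\nu|$. Hence
\[
S_s(a)\ge\lambda(s-d+\tau)+|\lambda-\nu|\Big(\frac{\alpha t_1}{2\sqrt\delta}-\tau\Big).
\]
On the other hand, $a^\top Z=\lambda G+(\lambda-\nu)H$, where $G=(y-\one)^\top Z$ and $H=\one^\top Z$. Since $\var(H)\le1/\delta$ and $t_1\to\infty$, the event $|H|\le\alpha t_1/(2\sqrt\delta)-\tau$ has probability tending to one. On this event $a^\top Z\le S_s(a)$ for every rational $s\ge G+d-\tau$. By Lemma~\ref{lem:limit}(ii), the same inequality holds for all other $a\in\R^J$. Thus $Z\in K_s$ for all such $s$, and
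\[
U(Z)\le G+d-\tau.
\]
Finally, $\delta\var(G)=\delta\sigma_1^2(\theta)\le3\delta+1/L\to0$. Lemma~\ref{lem:limit}(i) with $h=0$ now gives
\[
\big(\sqrt2(1-\alpha)-\alpha\big)^2-o(1)\le\delta\rho(\theta)\le R(3\delta+1/L)+\delta=R/L+o(1).
\]
Letting $\alpha\to0$ proves the claim.

(iii) By (ii), there is $c>0$ such that $R^*\ge L$ whenever $\delta$ is small and $\delta L\le c$. If $\delta L>c$, and $\delta$ is small enough that $\delta\log(1/\delta)\le c$, increase $\epsilon$ until $\delta L=c$. This can only decrease $R^*$, so $R^*\ge c/\delta$.
\end{proof}

The error found in part (ii) is a downward bias. Pessimism is usually introduced into policy learning for statistical reasons. In this example, a tractable estimator with $R\le2L$ is forced to be pessimistic.

\section{Application to the adaptively normalized objective}\label{sec:iid}

Tractability is a worst-case requirement, and the hard classes in Lemma~\ref{lem:qc} are built from the data. For a class of VC dimension $v$ chosen before the data are drawn, the proof of \cite[Theorem 5]{ku} shows that
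\[
\E\sup_{\pi\in\Pi}|\hat V_{\AN}(\pi)-\hat V_{\mathrm{IPW}}(\pi)|=O\big(\delta^{-1}\sqrt{v/n}\big).
\]
A single oracle call therefore maximizes $\hat V_{\AN}$ up to an expected error of this order. The next result shows that exponentially many calls may improve on that single call by only a constant factor.

\begin{theorem}\label{thm:iid}
There are constants $\delta,c,C>0$ such that the following holds whenever $v\ge C$ and $n\ge Cv\log v$. There is a randomized experiment with $n$ i.i.d.\ units, responses in $\{-1,1\}$ and treatment probability $\delta$, together with a random class $\Pi$ of at most $2^v$ policies and an oracle for it, both independent of the data, with this property. Every algorithm that makes at most $e^{cv}$ oracle calls fails, with probability at least $2/3$, to output $\hat\pi\in\Pi$ satisfying
\[
\hat V_{\AN}(\hat\pi)\ge\max_{\pi\in\Pi}\hat V_{\AN}(\pi)-c\sqrt{v/n}.
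\]
\end{theorem}

The proof is in Appendix~\ref{app:iid}. All policies in the construction have the same true value, so the theorem concerns the computation of the learner of \cite{ku} and gives no lower bound on regret.

\section{Discussion}

For evaluating one policy, adaptive normalization improves on the H\'ajek estimator at almost no computational cost. For searching a policy class through weighted classification, no estimator based on the observed pairs can keep that improvement. Under weak overlap, the best available compromise loses the factor given in Theorem~\ref{thm:price}.

Our lower bounds leave several routes open. They do not cover objectives that fit an outcome model or a propensity model on the whole log and share it across policies, as AIPW does. They also do not cover algorithms that use the structure of a particular policy class, or that return a policy outside the class. Within our setting, we have not determined the leading constant of $R^*$ when $\epsilon>0$ and $\delta L$ stays bounded away from zero.

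\appendix

\section{Technical proofs}\label{app:proofs}

We identify a policy with the set it treats, and write $c(S)=\sum_{i\in S}c_i$. We use Hoeffding's inequality for sampling without replacement \cite{hoeffding}: a hypergeometric variable with $k$ draws exceeds its mean by $t$ or more with probability at most $e^{-2t^2/k}$.

\subsection{Proof of Lemma~\ref{lem:qc}}

We begin by hiding a set among units of a single type.

\begin{lemma}\label{lem:hide}
Let $\kappa\in(0,1/2)$, and let $m,N$ be integers with $8/\kappa^2\le m\le N$. Let $a$ be a random integer in $[\kappa N,(1-\kappa)N]$ whose mean $b$ is an integer. There are a class $\mathcal C$ of subsets of $[N]$, of VC dimension at most $3(m+2)$, and a random set $B\in\mathcal C$ of size $b$, such that no value of $B$ has probability above $1/10$ and, for every $c\in\R^N$,
\[
\P_B\Big(c(B)>\E_a\max_{S\in\mathcal C,\,|S|=a}c(S)\Big)\le(m+1)e^{-\kappa^4m/8}.
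\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil N/m\rceil$, so that $\ell\le2N/m\le\kappa^2N/4$. Write $b=k_1\ell+r_1$ and $N-b=k_0\ell+r_0$ with $0\le r_0,r_1<\ell$. Partition $[N]$ into $k_0+k_1\le m$ full blocks of size $\ell$ and two short blocks $P_0,P_1$ of sizes $r_0,r_1$. Let $B$ be the union of $P_1$ and $k_1$ full blocks chosen uniformly at random. Since $k_0,k_1\ge8$, no value of $B$ has probability above $1/10$.

Arrange each block in a circle. Let $\mathcal C$ consist of the sets that meet each block in an arc, possibly empty or full. Arcs have VC dimension at most 3, which gives the stated bound for $\mathcal C$.

Fix $c$, and let $\bar c$ be obtained by averaging $c$ within blocks, so that $c(B)=\bar c(B)$. Number the units so that $\bar c_1\ge\cdots\ge\bar c_N$ and each block is contiguous. Let $T_r$ be the set of the first $r$ units. It consists of whole blocks and part of at most one more. Replacing that part by a uniformly random arc of the same size shows that
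\[
\max_{S\in\mathcal C,\,|S|=r}c(S)\ge\bar c(T_r).
\]
Put $g(r)=\E\min(a,r)$. Since $\E a=|B|$, summation by parts gives
\begin{equation}\label{eq:abel}
\E_a\bar c(T_a)-\bar c(B)=\sum_{r=1}^{N-1}(\bar c_r-\bar c_{r+1})\big(g(r)-|B\cap T_r|\big).
\end{equation}
Only the at most $m+1$ values of $r$ at block boundaries contribute. It suffices to show that, for each of them, $\P(|B\cap T_r|>g(r))\le e^{-\kappa^4m/8}$.

If $r\le\kappa N$ then $g(r)=r$, and if $r\ge(1-\kappa)N$ then $g(r)=b$. In both cases the probability is zero. In between, the concave function $g(r)-rb/N$ is at least the smaller of its endpoint values, so
\[
g(r)-rb/N\ge\kappa\min(N-b,b)\ge\kappa^2N.
\]
The numbers $\P(i\in B)-b/N$ sum to zero over $[N]$. Their sum over $P_1$ lies in $[0,\ell]$, their sum over $P_0$ lies in $[-\ell,0]$, and they take one common value on the full blocks. Hence $\E|B\cap T_r|\le rb/N+2\ell\le rb/N+\kappa^2N/2$.

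For $|B\cap T_r|$ to exceed $g(r)$, the number of chosen full blocks in $T_r$ must therefore exceed its mean by $\kappa^2N/(2\ell)\ge\kappa^2m/4$. By Hoeffding's inequality this has probability at most $e^{-\kappa^4m/8}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qc}]
Let $N_j=\lfloor np_ju_j\rfloor$, so that $\sum_jN_j\le n$. Take $\mathcal X=[n]$, $X_k=k$ and $A_k=1$. For each $j$, let the data contain a cell of $N_j$ units with $(Y_k,e_k)=(y_j,p_j)$. The remaining units are arbitrary, and no policy will treat them.

Let $m=\lfloor c_0v_n\rfloor$, with $c_0>0$ so small that $m\le\min_jN_j$ and $3J(m+2)\le v_n$ for large $n$. We may assume $Q_n\ge1$. Since $\log Q_n=o(m)$, we can choose $\kappa_n\to0$ so slowly that
\begin{equation}\label{eq:slow}
Q_nJ(m+1)e^{-\kappa_n^4m/8}\to0.
\end{equation}
Then $\kappa_n^4m\to\infty$. So for large $n$ we have $m\ge8/\kappa_n^2$, and every point of $\Lambda_n\cap\mathcal B_n$ has its $j$th count in $[\kappa_nN_j,(1-\kappa_n)N_j]$.

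Write $x=\sum_i\lambda_ix^i$ as a convex combination. In cell $j$, apply Lemma~\ref{lem:hide} with $a$ equal to $np_jx^i_j$ with probability $\lambda_i$. This gives a class $\mathcal C_j$ and a random set $B_j$. Let $B=\bigcup_jB_j$. Let $\Pi_0$ consist of the sets $\bigcup_jS_j$, with $S_j\in\mathcal C_j$, whose vector of counts is that of one of the $x^i$. The class $\Pi_0\cup\{B\}$ has VC dimension at most $v_n$, and
\[
\hat V_F(B)=f_n(x),\qquad\max_{\Pi_0}\hat V_F=\max_if_n(x^i).
\]
For every query $c\in\R^n$,
\[
\max_{S\in\Pi_0}c(S)\ge\sum_j\sum_i\lambda_i\max\big\{c(S):S\in\mathcal C_j,\ |S|=np_jx_j^i\big\}.
\]
Thus $c(B)>\max_{\Pi_0}c$ has probability at most $J(m+1)e^{-\kappa_n^4m/8}$.

Fix an oracle for $\Pi_0$. Extend it to $\Pi_0\cup\{B\}$ by returning $B$ only when $B$ is the unique maximizer. When the algorithm is run on $\Pi_0$, its queries and its output are independent of $B$. By \eqref{eq:slow}, with probability at least $9/10-o(1)$, none of these queries has $B$ as its unique maximizer and the output is not $B$. On this event the run on $\Pi_0\cup\{B\}$ with the same random seed is identical.

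Hence, for some value of $B$, the algorithm outputs $B$ on $\Pi_0\cup\{B\}$ with probability below $2/3$. If $f_n(x)>\max_if_n(x^i)+\eta_n$, then $B$ is the only acceptable output, which contradicts tractability.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}

We use the following facts about Painlev\'e--Kuratowski convergence \cite[Chapter 4]{rw}. Every sequence of convex sets in $\R^J$ has a subsequence $K_n$ converging to a closed convex set $K$, possibly empty. Every cluster point of a sequence $z_n\in K_n$ lies in $K$. Every compact subset of the interior of $K$ is contained in $K_n$ for all large $n$.

\begin{proof}
Choose $u_j=(1+\gamma)(\xi^1_j+\xi^2_j)$, with $\gamma>0$ so small that $\sum_jp_ju_j<1$. Take $\mathcal B_n$ from Lemma~\ref{lem:qc}, and let $\mathcal B=\prod_j(0,u_j)$. Define
\[
C_{n,s}=\conv\{x\in\Lambda_n\cap\mathcal B_n:f_n(x)\le\mu+s/\sqrt n\},\qquad K_{n,s}=\sqrt n\,(C_{n,s}-\theta).
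\]
By diagonalization, pass to a subsequence along which $K_{n,s}$ converges to a closed convex set $K_s$ for every rational $s$. These limits increase with $s$.

Let $\hat x$ denote the encoded sample. If $\xi\in\mathcal B$ is a probability vector and $h\perp\one$, then $\xi+h/\sqrt n$ is a probability vector for large $n$. Under this distribution, the Lindeberg central limit theorem gives
\begin{equation}\label{eq:clt}
\sqrt n(\hat x-\xi)\xrightarrow{d}N(h,\Sigma_\xi),
\end{equation}
and in particular $\P(\hat x\in\mathcal B_n)\to1$. The limit is nondegenerate by \eqref{eq:Sigma}.

\emph{Part (i).} Work under $\theta+h/\sqrt n$. Put $Z_n=\sqrt n(\hat x-\theta)$ and $U_n=\sqrt n(f_n(\hat x)-\mu)$, so that $U_n$ is a function of $Z_n$. When $\hat x\in\mathcal B_n$, the definition of $K_{n,s}$ and Lemma~\ref{lem:qc} give
\[
U_n\le s\quad\Longrightarrow\quad Z_n\in K_{n,s}\quad\Longrightarrow\quad U_n\le s+\sqrt n\,\eta_n.
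\]
By Skorokhod's representation we may assume that $Z_n\to h+Z$ almost surely. Boundaries of convex sets are Lebesgue null, so almost surely $h+Z$ lies on the boundary of no $K_s$.

If $s>U(h+Z)$, then $h+Z$ is interior to $K_s$. Hence $Z_n\in K_{n,s}$ eventually, and $\limsup U_n\le s$. If $s<U(h+Z)$, then $h+Z\notin K_s$. Hence $Z_n\notin K_{n,s}$ eventually, and $\liminf U_n\ge s$. Thus $U_n\to U(h+Z)$ in $[-\infty,\infty]$. The mean response is $\mu+y^\top h/\sqrt n$, so Fatou's lemma and the risk bound give (i).

\emph{Parts (ii) and (iii).} Let $d,t_1,t_2$ be as in (iii). Let $h\perp\one$ satisfy $y^\top h=s-d$, which is possible because $y$ is not constant. We claim that for every $a\ne0$,
\begin{equation}\label{eq:support}
S_s(a)\ge a^\top h+\omega_1t_1\|a\|_{\xi^1}+\omega_2t_2\|a\|_{\xi^2}.
\end{equation}
Replacing each $\xi^i$ by $(1-\kappa)\xi^i+\kappa\theta$, with $u$ kept fixed, moves it into $\mathcal B$ and does not change $\theta$, $\mu$ or $K_s$. For small $\kappa>0$ the strict inequalities $\bar\Phi(t_i)>\rho(\xi^i)/d^2$ persist, and the right side of \eqref{eq:support} is continuous in $\kappa$. So we may assume that $\xi^1,\xi^2\in\mathcal B$.

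Choose $r$ so large that the bounded open set
\[
O_i=\{z:|z|<r,\ a^\top z>a^\top h+t_i\|a\|_{\xi^i}\}
\]
has $N(h,\Sigma_{\xi^i})$-probability greater than $\rho(\xi^i)/d^2$. Under $\xi^i+h/\sqrt n$ the mean response is $\mu+(s-d)/\sqrt n$. Markov's inequality therefore gives
\[
\limsup_n\P\big(f_n(\hat x)>\mu+s/\sqrt n\big)\le\rho(\xi^i)/d^2.
\]
Comparing this with \eqref{eq:clt}, we find for large $n$ a point $z_n^i\in O_i$ with $\xi^i+z_n^i/\sqrt n\in C_{n,s}$. By convexity, $\omega_1z_n^1+\omega_2z_n^2\in K_{n,s}$. This sequence is bounded, and any cluster point lies in $K_s$. Thus $K_s$ is nonempty and \eqref{eq:support} holds.

If $a=\lambda y-\nu\one$, then $a^\top h=\lambda(s-d)$, which gives (iii). For (ii), take $t_1=t_2=0$, which is allowed for all $d$ above some $d_0$. Then
\[
S_s(a)\ge\sup\{a^\top h:h\perp\one,\ y^\top h<s-d_0\},
\]
and the right side is finite only if $a=\lambda y-\nu\one$ with $\lambda\ge0$.
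\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:price}}\label{app:upper}

Since $\Pd$ is compact, it suffices to check a risk bound along sequences $D_n\to D$. Put $G_n(\beta)=\sqrt n(\hat\mu(\beta)-\mu(D_n))$. This is an affine function of $\beta$ whose two coefficients are bounded in $L^4$ and jointly asymptotically normal. Its limit can be written as $G(\beta)=\phi_\beta^\top N$, where $N$ is standard normal in $\R^2$ and $|\phi_\beta|=\sigma_\beta(D)$.

\paragraph{The three basic estimators.}
The Horvitz--Thompson, H\'ajek and adaptively normalized estimators equal $\hat\mu(0)$, $\hat\mu(\hat\mu_{\Haj})$ and $\hat\mu(\hat\beta)$. The three arguments lie in $[-1,1]$ and converge in probability to $0$, $\mu(D)$ and $\beta^*(D)$. Uniform integrability gives the risk bounds stated in Section~\ref{sec:setup}.

For $t\ge-1$, the H\'ajek score of $\pi$ exceeds $t$ exactly when $\sum_k\one\{\pi(X_k)=A_k\}(Y_k-t)/e_k>0$. This sum is affine in the values $\pi(X_k)$, so one oracle call finds such a policy if there is one. Bisection reaches accuracy $1/n$ in $O(\log n)$ calls, so H\'ajek is tractable. Since $\sigma^2_{\Haj}\le\var(Y)/\delta\le\sigma^2_{\AN}/\delta$, we get $R^*\le1/\delta$.

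\paragraph{The pessimistic estimator.}
Let $\epsilon>0$, $t=\sqrt{2\log(8/(\epsilon\delta))}$ and $g_n=1/\lceil\log(n+1)\rceil$. Define
\[
F_n=\max_{\beta,\gamma,r}\Big\{\hat\mu(\beta)-\frac{t}{2\sqrt n}\Big(\frac{\hat s^2(\beta,\gamma)}{r}+r\Big)\Big\},
\qquad
\hat s^2(\beta,\gamma)=\frac1n\sum_{k=1}^n\big(W_k(Y_k-\beta)-\gamma\big)^2.
\]
The maximum is over multiples of $g_n$ with $|\beta|\le1$, $|\gamma|\le2$ and $0<r\le2/\sqrt\delta+1$. This depends only on $n$ and the observed pairs. Each expression in braces is affine in the binary variables $I_k$. So $\hat V_F$ is maximized exactly by one oracle call per grid point, which is $O(\log^3n)$ calls for fixed $\delta$.

The function $\hat s^2$ is a quadratic polynomial in $(\beta,\gamma)$ whose coefficients are averages of bounded i.i.d.\ variables. Its largest deviation over the grid from its mean $\sigma_\beta^2+(\mu-\beta-\gamma)^2$ is therefore $O(n^{-1/2})$ in $L^4$. After division by $r\ge g_n$, this still tends to zero. For each $\beta$,
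\[
\sigma_\beta\le\min_{\gamma,r}\frac12\Big(\frac{\sigma_\beta^2+(\mu-\beta-\gamma)^2}{r}+r\Big)\le\sigma_\beta+g_n.
\]
For the upper bound, choose $|\mu-\beta-\gamma|\le g_n$ and $r\in[\sigma_\beta,\sigma_\beta+g_n]$, which is possible because $\sigma_\beta\le2/\sqrt\delta$. It follows that $\sqrt n(F_n-\mu(D_n))$ is bounded in $L^4$ and converges in distribution to
\[
U=\max_{|\beta|\le1}\{G(\beta)-t\sigma_\beta(D)\}.
\]
Taking $\beta=\beta^*$ for the lower bound, and using Cauchy--Schwarz for the upper bound, gives
\[
G(\beta^*)-t\sigma_{\AN}\le U\le\frac2{\sqrt\delta}(|N|-t)_+.
\]
Moreover $\E(|N|-t)_+^2=\int_0^\infty2xe^{-(t+x)^2/2}\,dx\le2e^{-t^2/2}$. Bounding the negative and positive parts of $U$ separately,
\[
\E U^2\le(1+t^2)\sigma^2_{\AN}+\frac8\delta e^{-t^2/2}\le(2L+6)\sigma^2_{\AN}+\epsilon.
\]
Hence $R^*\le2L+6$. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

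Let $\delta$ be the reciprocal of a large integer, to be fixed at the end. Let $m$ be the largest multiple of $100/\delta$ with $2m\le v$. Below, $C_1$ and $C_2$ do not depend on $\delta$, and $o(1)$ denotes a term that becomes arbitrarily small when $C$ is large in terms of $\delta$. In particular we may assume $m\ge v/4$.

\paragraph{The construction.}
Let $X$ be uniform on $\{\pm1,\ldots,\pm m\}$, let both potential outcomes equal $\sgn X$, and let $A\sim\mathrm{Ber}(\delta)$ be independent of $X$. We call the positive and negative points the two \emph{sides}. There are $2^{2m}\le2^v$ policies in all.

Let $\Pi_0$ consist of all policies that treat $\delta m$ points on one side and $(1/2-\delta)m$ points on the other. Next, partition each side uniformly at random into labeled groups of size $25/\delta$, arranged into $w=\delta m/100$ quadruples. Let $\Pi_1$ consist of the policies that treat exactly one group from every quadruple, so that $|\Pi_1|=16^w\le e^{\delta m/32}$. Put $\Pi=\Pi_0\cup\Pi_1$. The oracle gives the answer of a fixed oracle for $\Pi_0$ whenever that answer is optimal in $\Pi$.

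\paragraph{The class $\Pi_1$ is hidden.}
Fix a query $c$ and a choice of one label from each quadruple. On either side, the resulting policy treats a uniformly random set $B$ of size $m/4$. Apply \eqref{eq:abel} to that side, with blocks of size one and with $a$ uniform on $\{\delta m,(1/2-\delta)m\}$.

As before, only terms with $\delta m<r<(1/2-\delta)m$ can be negative. For these $r$ we have $g(r)\ge r/2$, and Hoeffding's inequality gives $\P(|B\cap T_r|>r/2)\le e^{-r/8}\le e^{-\delta m/8}$. The sum of $\E_ac(T_a)$ over the two sides is the average value of two members of $\Pi_0$. Hence the policy beats all of $\Pi_0$ on the query $c$ with probability at most $2me^{-\delta m/8}$.

Now run on $\Pi_0$ an algorithm that makes at most $e^{\delta m/32}$ calls. Its queries and its output are independent of $\Pi_1$. Except with probability
\[
2me^{-\delta m/16}+16^w\Big/\binom{m}{m/4}=o(1),
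\]
the run on $\Pi$ is identical and the output is not in $\Pi_1$.

\paragraph{The objective.}
Let $W_k=\one\{\pi(X_k)=A_k\}/e_k$, and let $\hat\beta_\pi\in[-1,1]$ be the baseline in \eqref{eq:an} computed for $\pi$. Then
\[
W_k-1=\frac{(A_k-\delta)(\pi(X_k)-\delta)}{\delta(1-\delta)},\qquad
\hat V_{\AN}(\pi)=\frac1n\sum_kY_k+\frac1n\sum_k(W_k-1)(Y_k-\hat\beta_\pi).
\]
Put $b=\sqrt{2m/(n\delta(1-\delta))}$, which we may assume is at most one, and define $\zeta_x=b\sgn(x)\sum_{k:X_k=x}(A_k-\delta)$. We obtain
\begin{equation}\label{eq:psi}
\hat V_{\AN}(\pi)=\frac1n\sum_kY_k+\frac{\Psi(\pi)}{\sqrt{2nm\delta(1-\delta)}},\qquad
\Psi(\pi)=\sum_x(\pi(x)-\delta)\big(1-\hat\beta_\pi\sgn x\big)\zeta_x.
\end{equation}
Any signed sum $S=\sum_{x\in T}\pm\zeta_x$ has variance $|T|$ and is a sum of i.i.d.\ centered terms bounded by one. So $\E S^4\le4|T|^2$, and H\"older's inequality gives $\E|S|\ge\sqrt{|T|}/2$. By Markov's inequality, $\sum_x\zeta_x^4\le80m$ with probability at least $9/10$. On that event, H\"older's inequality gives
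\begin{equation}\label{eq:holder}
\sum_x|\zeta_x|\le6m,\qquad\sum_{x\in T}|\zeta_x|\le3\delta^{3/4}m\quad\text{whenever }|T|\le\delta m.
\end{equation}

\paragraph{Policies in $\Pi_0$ have low scores.}
Since $n\ge Cv\log v$, a Chernoff bound shows that, with probability $1-o(1)$, each value of $(X,A)$ occurs between half and twice its expected number of times. In the weighted average $\hat\beta_\pi$, a point treated by $\pi$ then has total weight of order $n/(m\delta)$, and an untreated point has total weight of order $n\delta/m$.

For $\pi\in\Pi_0$, the side with more treated points thus has weight of order $n/\delta$, and the other side has weight of order $n$. So $1-\hat\beta_\pi\sgn x\le C_1\delta$ on the first side. On the other side this factor is at most 2, and only $\delta m$ points are treated. By \eqref{eq:holder},
\[
\max_{\pi\in\Pi_0}\Psi(\pi)\le6C_1\delta m+6\delta^{3/4}m+12\delta m\le C_2\delta^{3/4}m.
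\]

\paragraph{Some policy in $\Pi_1$ has a high score.}
Let $\pi^*$ treat, in each quadruple, a group with the largest sum of the $\zeta_x$. Let $S_+$ and $S_-$ be the sums of $\zeta_x$ over the treated points on the two sides. Condition on the partition.

The expected maximum of two group sums is half the expected absolute value of their difference, which is at least $\frac14\sqrt{50/\delta}$. Hence $\E S_\pm\ge\frac w4\sqrt{50/\delta}\ge\sqrt\delta\,m/60$. Changing one unit changes $S_\pm$ by at most $2b$, so the Efron--Stein inequality gives $\var(S_\pm)=O(m/\delta)$. Thus both $S_+$ and $S_-$ are at least $\sqrt\delta\,m/100$ with probability $1-o(1)$. Together with \eqref{eq:holder}, this gives
\[
\Psi(\pi^*)\ge(1-\hat\beta_{\pi^*})S_++(1+\hat\beta_{\pi^*})S_--12\delta m\ge\sqrt\delta\,m/50-12\delta m.
\]

\paragraph{Combining the bounds.}
Fix $\delta$ so small that $12\delta+C_2\delta^{3/4}\le\sqrt\delta/100$. With probability at least $9/10-o(1)$, the output is not in $\Pi_1$ and, by \eqref{eq:psi},
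\[
\hat V_{\AN}(\pi^*)-\max_{\pi\in\Pi_0}\hat V_{\AN}(\pi)>\frac1{150}\sqrt{\frac mn}\ge\frac1{300}\sqrt{\frac vn}.
\]
The theorem follows with $c=\min\{\delta/128,1/300\}$ and $C$ sufficiently large. \qed

\end{document}
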